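# A short proof of the large-sample theorem for the marginal additive subdistribution hazards model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Esserman and Li fit an additive subdistribution hazards model to clustered competing risks data by censoring-weighted least squares, and show that the estimators are consistent and asymptotically Gaussian. We give a short, self-contained proof of their theorem. The estimation error is written exactly as a random linear operator applied to one sum of independent cluster residuals. This sum is close to a step function, and on step functions the operator converges by the law of large numbers. The proof needs no asymptotic expansion of the Kaplan–Meier estimator, no functional delta method and no entropy bound. It recovers the sandwich covariance, and a separate argument shows that the bounded variation condition on the covariates can be dropped.

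**Keywords:** clustered competing risks, additive hazards, inverse probability of censoring weights, weak convergence.

## 1 Introduction

When one type of failure can prevent another, covariate effects on cumulative incidence are commonly described through the subdistribution hazard (Fine and Gray, 1999). Zhou et al. (2012) carried the proportional version of this model over to clustered data, leaving the dependence within clusters unspecified. Chen, Esserman and Li (2021), henceforth CEL, did the same for the additive version, building on Lin and Ying (1994) and Yin and Cai (2004). Their Theorem 1 gives the large-sample behavior of the estimated coefficients and baseline hazard.

Such theorems face two obstacles. The weights depend on a Kaplan–Meier estimator computed from correlated observations, and the residuals are not martingales in the joint filtration. One established approach linearizes the weights and controls the resulting remainders (Fine and Gray, 1999; Ghosh and Lin, 2002; Zhou et al., 2012; Scheike et al., 2026). For dependent events, random integrands are then typically replaced by their limits through an almost sure representation and a Helly-type argument (Spiekerman and Lin, 1998; Lin et al., 2000). A second approach combines Donsker theorems with Hadamard differentiability of the integral and the product integral (Gill, 1989; Gill and Johansen, 1990), as Bakoyannis (2021) does for clustered multistate data. CEL prove their theorem in a Web Appendix that we have not seen, so our comparison is with these approaches and with the outline in their main text.

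In this article we show that nothing needs to be linearized, because the error is already linear in the residuals once the coefficients are allowed to be random. One approximation by step functions then gives both the functional central limit theorem and the replacement of all random coefficients by their limits. That approximation is proved by collapsing each cluster to a single random jump and applying Doob's inequality to independent signs.

The ingredients have precedents. The Kaplan–Meier identity that we use is the Duhamel equation (Gill, 1980; Gill and Johansen, 1990). Step function approximation is also the device behind the differentiability of the integral in Gill (1989), and our Lemma 2 is a form of the fact that bounded, pointwise convergent operators converge uniformly on compact sets. The limit theorem in Lemma 1 is known (see van der Vaart and Wellner, 1996, Example 2.11.16, for monotone processes). Our proof of it combines two familiar ideas, symmetrization and the representation of monotone functions as mixtures of steps. The contribution is the reduction of the whole theorem to these two elementary lemmas.

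Section 2 sets out the model. Section 3 defines the estimators and states the results, and Section 4 discusses their scope. Complete proofs are in the Appendix.

## 2 Marginal additive subdistribution hazards model

There are $n$ independent and identically distributed (i.i.d.) clusters. Participant $j=1,\dots,m_i$ of cluster $i$ has failure time $T_{ij}$, cause $\epsilon_{ij}$, censoring time $C_{ij}$, and a bounded, jointly measurable, external covariate process $X_{ij}(t)\in\mathbb R^p$. Besides the covariates, we observe $Z_{ij}=T_{ij}\wedge C_{ij}$ and $\zeta_{ij}=\mathbb I(T_{ij}\le C_{ij})\epsilon_{ij}$. Dependence within a cluster is arbitrary. For a participant-level quantity $f$, write
$$
P_nf=n^{-1}\sum_{i=1}^n\sum_{j=1}^{m_i}f_{ij},\qquad Pf=\mathbb E\sum_{j=1}^{m_1}f_{1j}.
$$
We omit the indices $i,j$ where possible.

Fix the cause of interest $k$. Given the cluster size and the participant's covariate path, its cumulative incidence function $F$ satisfies
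$$
dF(t)=\{1-F(t-)\}\,d\Lambda_X(t),\qquad d\Lambda_X(t)=d\Lambda_0(t)+X(t)'\beta_0\,dt. \tag{1}
$$
Under the same conditioning, $C$ is independent of $(T,\epsilon)$ and has a survival function $G(t)=\Pr(C\ge t)$ common to all participants. Follow-up ends at $\tau<\infty$, where $G(\tau)>0$ and $P\,\mathbb I(T>\tau)>0$.

This is the setting of CEL, with one implicit requirement made explicit: $\mathbb Em_1^2<\infty$. Their covariance formula presupposes it. Indeed, if a cluster consists of $m_i$ copies of one participant, with $m_i$ independent of that participant, then the variance of the cluster's score is proportional to $\mathbb Em_1^2$.

Throughout, $\|f\|$ is the supremum norm on $[0,\tau]$, and $\|f\|_v$ is $\|f\|$ plus the total variation of $f$. Thus $\|fg\|_v\le\|f\|_v\|g\|_v$ for scalar $f$. Integrals $\int_0^t$ are over $[0,t]$, and integrators are zero before time $0$.

## 3 Estimation and inference for model parameters

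### 3.1 Right-censored data

Define
$$
N(t)=\mathbb I(Z\le t,\zeta=k),\qquad N^c(t)=\mathbb I(Z\le t,\zeta=0),\qquad Y^c(t)=\mathbb I(T>t,\,C\ge t).
$$
The process $Y^c$ is observable. It counts a failure ahead of a tied censoring, in agreement with the definition of $\zeta$. With $\hat\pi=P_nY^c$, the Kaplan–Meier estimator of $G$ is
$$
\hat G(t)=\prod_{u<t}\{1-d\hat\Lambda^c(u)\},\qquad d\hat\Lambda^c=dP_nN^c/\hat\pi .
$$

Let $\kappa=\mathbb I(\zeta\notin\{0,k\})$ indicate an observed competing event. The product of the censoring weight and the risk indicator in CEL is
$$
\hat w(t)=\mathbb I(Z\ge t)+\kappa\,\mathbb I(Z<t)\,\hat G(t)/\hat G(Z).
$$
Define $w$ in the same way with $G$ in place of $\hat G$. Both are nonincreasing and take values in $[0,1]$. Put
$$
\hat S=P_n\hat w,\qquad \hat X=\frac{P_n(\hat wX)}{\hat S},\qquad \hat A=P_n\int_0^\tau\hat w\,(X-\hat X)^{\otimes2}dt,
$$
where $a^{\otimes2}=aa'$, and let $s=Pw$, $\bar x=P(wX)/s$ and $\pi=PY^c$. The censoring weight equals one at an observed failure, so the estimators (6) and (7) of CEL are
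$$
\hat\beta=\hat A^{-1}P_n\int_0^\tau(X-\hat X)\,dN,\qquad
\hat\Lambda_0(t)=\int_0^t\frac{dP_nN}{\hat S}-\int_0^t\hat X'\hat\beta\,du. \tag{2}
$$

### 3.2 Large-sample results

We keep the labels that CEL give to their regularity conditions.

- **(R1)** $\Lambda_0$ has finite total mass on $[0,\tau]$.
- **(R2)** $\|X_{ij}\|_v$ is almost surely bounded by a constant.
- **(R4)** $\hat A$ converges in probability to a positive definite matrix $A$.

**Theorem 1.** *Under (R1), (R2) and (R4), $\sqrt n(\hat\beta-\beta_0,\ \hat\Lambda_0-\Lambda_0)$ converges weakly in $\mathbb R^p\times\ell^\infty[0,\tau]$ to a tight mean-zero Gaussian element. In particular, $\hat\beta$ is consistent and $\hat\Lambda_0$ is uniformly consistent.*

The proof is in Appendices A1 and A2. Its main point is that the exact identities (5), (7), (8) and (9) express the scaled error as $L_nW_n$. Here $W_n$ is a normalized sum of i.i.d. cluster residuals, and $L_n$ is a random linear map.

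The same identities give the covariance. Let $\Lambda^c$ be the cumulative hazard of $C$, and let $M^c=N^c-\int_0^\cdot Y^c\,d\Lambda^c$. Define
$$
g(u)=\frac{G(u)}{G(u+)\pi(u)},\qquad q(u)=P\int_0^\tau\mathbb I(Z\le u<t)\{X(t)-\bar x(t)\}w(t)\,d\Lambda_X(t),
$$
$$
\eta=\int_0^\tau(X-\bar x)(dN-w\,d\Lambda_X),\qquad \psi=\int_{[0,\tau)}q\,g\,dM^c .
$$
Appendix A3 shows that
$$
\sqrt n(\hat\beta-\beta_0)=A^{-1}\sqrt n\,P_n(\eta+\psi)+o_p(1). \tag{3}
$$
The limiting covariance is therefore $A^{-1}\Omega A^{-1}$, where $\Omega=\mathbb E\{\sum_j(\eta_{1j}+\psi_{1j})\}^{\otimes2}$. If $G$ is continuous before $\tau$, then $g=1/\pi$ there, and this is the sandwich formula of CEL.

Condition (R2) enters the proof only once, and it can be removed.

**Proposition 1.** *Theorem 1 and (3) remain true without (R2).*

In particular, it does not matter whether (R2) is read with a common bound or path by path. The proof is in Appendix A4 and is not used elsewhere.

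## 4 Discussion

Clustering plays almost no part in the argument. The marginal model makes the residuals have mean zero, and a cluster's residual has variation at most a constant times its size. Nothing else about the joint law of its members is used. Atoms of the censoring distribution need no separate treatment, and the Kaplan–Meier estimator's rate of convergence comes out of the proof.

We have treated the estimation theorem of CEL. Their goodness-of-fit procedures, and weights that depend on covariates, are outside the scope of this article.

## Appendix

Besides the ordinary law of large numbers and central limit theorem, we use Doob's $L^4$ maximal inequality, the continuous mapping theorem, and two general facts.

- **(F1)** Processes in $\ell^\infty[0,\tau]$ converge weakly to a tight limit if their finite-dimensional distributions converge and the following holds. For every $\varepsilon>0$, some finite partition of $[0,\tau]$ makes the largest oscillation within a cell exceed $\varepsilon$ with limiting upper probability at most $\varepsilon$ (van der Vaart, 1998, Theorem 18.14).
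- **(F2)** A continuous linear image of a tight mean-zero Gaussian process is tight, mean-zero and Gaussian (van der Vaart and Wellner, 1996, Section 3.9).

Probabilities are outer probabilities where necessary, and $c$ denotes a constant that may change from line to line.

### A1 Two lemmas

Let $\mathbb D$ be the space of right-continuous functions of bounded variation on $[0,\tau]$, scalar or vector-valued, **equipped with the supremum norm**. Vectors are identified with constant functions. Finite linear combinations of the steps $\mathbb I_{[u,\tau]}$ are dense in $\mathbb D$. Given a grid $0=t_0<\dots<t_d=\tau$, let $\Pi f(t)$ be the value of $f$ at the last grid point not exceeding $t$.

**Lemma 1.** *Let $f_1,f_2,\dots$ be i.i.d. processes with paths in $\mathbb D$ and $\mathbb E\|f_1\|_v^2<\infty$. Put $W_n=n^{-1/2}\sum_{i\le n}(f_i-\mathbb Ef_i)$. For every $\varepsilon>0$ there is a grid such that*
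$$
\limsup_n\mathbb E\|W_n-\Pi W_n\|\le\varepsilon .
$$
*Consequently, $W_n$ converges weakly to a tight mean-zero Gaussian process, and $\|W_n\|=O_p(1)$.*

*Proof.* We may take $f_i$ scalar, since the grid chosen below can be refined to serve all coordinates. Let $df_i=\mu_i^+-\mu_i^-$ be the Jordan decomposition, and let $v_i\le\|f_i\|_v$ be the total mass of $\mu_i^++\mu_i^-$. Independently for each $i$, draw a time $U_i$ and a height $a_i=\pm v_i$ with
$$
\Pr(U_i\in du,\ a_i=\pm v_i\mid f_i)=\mu_i^\pm(du)/v_i ,
$$
taking $a_i=U_i=0$ if $v_i=0$. Then $f_i(t)=\mathbb E\{a_i\mathbb I(U_i\le t)\mid f_i\}$.

Let $\sigma_i$ be independent random signs. Symmetrization, followed by Jensen's inequality conditionally on all $(f_i,\sigma_i)$, gives
$$
\mathbb E\|W_n-\Pi W_n\|\le2\,\mathbb E\|Q_n-\Pi Q_n\|,\qquad Q_n(t)=n^{-1/2}\sum_i\sigma_ia_i\mathbb I(U_i\le t).
$$

Put $\nu_n(I)=n^{-1}\sum_ia_i^2\mathbb I(U_i\in I)$, and let $\nu=\mathbb E\nu_n$, a finite measure. Choose the grid so that each open cell $I_l=(t_{l-1},t_l)$ has $\nu(I_l)\le\delta$. The process $Q_n-\Pi Q_n$ vanishes on the grid.

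Condition on all $(a_i,U_i)$. On $I_l$, the process $Q_n-\Pi Q_n$ runs through partial sums of the independent terms $n^{-1/2}\sigma_ia_i$ with $U_i\in I_l$, taken in the order of the $U_i$. Their full sum has fourth moment at most $3\nu_n(I_l)^2$. By Doob's inequality, the supremum over $I_l$ has fourth moment at most $3(4/3)^4\nu_n(I_l)^2\le16\nu_n(I_l)^2$. Summing over cells and using Jensen's inequality,
$$
\mathbb E\|W_n-\Pi W_n\|\le4\,\mathbb E\Big\{\sum_l\nu_n(I_l)^2\Big\}^{1/4}\longrightarrow4\Big\{\sum_l\nu(I_l)^2\Big\}^{1/4}\le4(\delta\,\mathbb Ea_1^2)^{1/4},
$$
where the limit holds because $\nu_n(I_l)\to\nu(I_l)$ in $L^1$. Take $\delta$ small. Weak convergence follows from the multivariate central limit theorem and (F1). ∎

Call a sequence of random linear maps $L_n:\mathbb D\to\mathbb D$ **stable**, with limit a nonrandom bounded linear map $L$, if
$$
\|L_n\|=O_p(1)\quad\text{and}\quad\|L_nf-Lf\|=o_p(1)\ \text{ for each fixed }f\in\mathbb D .
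$$
Here $\|L_n\|$ is the operator norm. By density, the second condition need only be checked on steps. Sums of stable sequences are stable. So are compositions, because $L_nK_nf-LKf=L_n(K_n-K)f+(L_n-L)Kf$.

Write $J_hf(t)=\int_0^th\,df$.

**Lemma 2.**

*(a) For scalar $h$, $\|J_h\|\le2\|h\|_v$. If $\|h_n\|_v=O_p(1)$ and $h_n(t)\to h(t)$ in probability for each $t$, where $h$ is nonrandom and $\|h\|_v<\infty$, then $J_{h_n}$ is stable with limit $J_h$.*

*(b) If $L_n$ is stable with limit $L$ and $W_n$ is as in Lemma 1, then $L_nW_n=LW_n+o_p(1)$. This sequence converges weakly to a tight mean-zero Gaussian process.*

*Proof.* (a) The measure $df$ gives every interval a mass of absolute value at most $2\|f\|$. Write $h=h(0)+h_1-h_2$, where $h_1,h_2$ are the positive and negative variations. Each $h_l$ equals $\int_0^{h_l(\tau)}\mathbb I(h_l>y)\,dy$, a mixture of indicators of intervals. This proves the bound. On a step,
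$$
(J_{h_n}-J_h)\mathbb I_{[u,\tau]}=\{h_n(u)-h(u)\}\mathbb I_{[u,\tau]}=o_p(1).
$$

(b) For any grid,
$$
\|(L_n-L)W_n\|\le\|L_n-L\|\,\|W_n-\Pi W_n\|+\|(L_n-L)\Pi W_n\| .
$$
By Lemma 1, the choice of grid makes the first term arbitrarily small in probability. The second is $o_p(1)$, since $\Pi W_n$ is a combination of finitely many fixed steps with $O_p(1)$ coefficients. Finally, extend $L$ by continuity to the closure of $\mathbb D$, and apply the continuous mapping theorem and (F2) to $LW_n$. ∎

Part (a) applies entrywise to vector-valued integrands.

### A2 Proof of Theorem 1

Replacing every $C\ge\tau$ by $\infty$ changes neither the estimators nor $w$ on $[0,\tau]$. We do so, and then $G(\tau+)=G(\tau)>0$.

By the law of large numbers, $\hat\pi(\tau)\to\pi(\tau)>0$. We work on the event that $\hat\pi(\tau)>0$ and $\hat A$ is invertible, whose probability tends to one. On this event $\hat G(\tau)>0$. Moreover, $\hat\pi$ and $\hat S$ are nonincreasing and at least $\hat\pi(\tau)$, so
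$$
\|1/\hat\pi\|_v+\|1/\hat S\|_v=O_p(1). \tag{4}
$$

**Step 1: the residuals.** Put $\tilde X=(1,(X-\bar x)')'$ and $V(t)=\int_0^t\tilde X(dN-w\,d\Lambda_X)$. Conditionally on the cluster size and the participant's covariates,
$$
\mathbb E\,dN(t)=G(t)\,dF(t),\qquad \mathbb Ew(t)=G(t)\{\Pr(T\ge t)+\Pr(T<t,\epsilon\ne k)\}=G(t)\{1-F(t-)\},
$$
$$
\mathbb E\,dN^c(t)=\Pr(T>t)\Pr(C\in dt)=\mathbb EY^c(t)\,d\Lambda^c(t).
$$
With (1), these give $PV=0$ and $PM^c=0$. By (R1) and the boundedness of $X$, the sums of $V$ and $M^c$ over cluster $i$ have $\|\cdot\|_v\le cm_i$. Hence Lemma 1 applies to
$$
W_n=(W_n^V,W_n^c)=\sqrt n\,P_n(V,M^c).
$$

**Step 2: the Kaplan–Meier estimator.** We have $d\hat G=-\hat G\,d\hat\Lambda^c$ and $dG=-G\,d\Lambda^c$. The quotient rule for Stieltjes integrals gives
$$
d\Big(\frac{\hat G}{G}\Big)(u)=-\frac{\hat G(u)}{G(u+)}\,d(\hat\Lambda^c-\Lambda^c)(u).
$$
Since $d(\hat\Lambda^c-\Lambda^c)=dP_nM^c/\hat\pi$, it follows that
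$$
\sqrt n\Big\{1-\frac{\hat G(t)}{G(t)}\Big\}=B_n(t-),\qquad B_n=J_{g_n}W_n^c,\qquad g_n(u)=\frac{\hat G(u)}{G(u+)\hat\pi(u)}. \tag{5}
$$
The function $g_n$ is a product of three monotone functions, so $\|g_n\|_v=O_p(1)$ by (4). The bound in Lemma 2(a) gives $\|B_n\|=O_p(1)$, and hence $\|\hat G-G\|=O_p(n^{-1/2})$. Therefore $g_n\to g$ pointwise in probability, and $J_{g_n}$ is stable with limit $J_g$.

**Step 3: the weights.** Substituting (5) into the definition of $\hat w$,
$$
\sqrt n\{w(t)-\hat w(t)\}=\kappa\,\mathbb I(Z<t)\frac{G(t)}{\hat G(Z)}\{B_n(t-)-B_n(Z-)\}. \tag{6}
$$
In particular, $\max_{i,j}\|\hat w_{ij}-w_{ij}\|=O_p(n^{-1/2})$. The residual process with estimated weights is thus
$$
R_n:=\sqrt n\,P_n\int_0^\cdot\tilde X(dN-\hat w\,d\Lambda_X)=W_n^V+K_nJ_{g_n}W_n^c, \tag{7}
$$
where
$$
K_nb(t)=P_n\int_0^t\kappa\,\mathbb I(Z<u)\frac{G(u)}{\hat G(Z)}\{b(u-)-b(Z-)\}\tilde X(u)\,d\Lambda_X(u).
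$$

Define $K$ by the same formula with $P$ and $G$ in place of $P_n$ and $\hat G$. We have $\|K_n\|\le c\,P_n1/\hat G(\tau)=O_p(1)$, and $K$ is bounded in the same way. For fixed $b$, replacing $\hat G$ by $G$ changes $K_nb$ by $o_p(1)$ uniformly. What remains is an average of i.i.d. cluster processes with mean $Kb$ and $\|\cdot\|_v\le cm_i$. By Lemma 1, it converges uniformly in probability to $Kb$. Hence $K_n$ is stable with limit $K$.

**Step 4: the estimators.** Let $R_n^0$ be the first coordinate of $R_n$, and $R_n^1$ the remaining $p$. Since $P_n\{\hat w(X-\hat X)\}=0$,
$$
P_n\int_0^\tau(X-\hat X)\hat w\,d\Lambda_X=\hat A\beta_0,\qquad \frac{P_n(\hat w\,d\Lambda_X)}{\hat S}=d\Lambda_0+\hat X'\beta_0\,dt .
$$
Subtracting these from the corresponding terms of (2) yields
$$
\sqrt n(\hat\beta-\beta_0)=\hat A^{-1}\{R_n^1(\tau)-J_{\hat X-\bar x}R_n^0(\tau)\}, \tag{8}
$$
$$
\sqrt n(\hat\Lambda_0-\Lambda_0)(t)=J_{1/\hat S}R_n^0(t)-\Big(\int_0^t\hat X\,du\Big)'\sqrt n(\hat\beta-\beta_0). \tag{9}
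$$

By (6) and the law of large numbers, $\hat S(t)\to s(t)$ and $\hat X(t)\to\bar x(t)$ in probability for each $t$. Every map in (8) and (9) is therefore stable:

- $J_{1/\hat S}$ is stable by (4) and Lemma 2(a).
- $J_{\hat X-\bar x}$ is stable with limit zero by Lemma 2(a). Indeed, $\|\hat w\|_v\le2$ and (R2) give $\|\hat X\|_v\le2\|1/\hat S\|_v\,P_n\|X\|_v=O_p(1)$, and likewise $\|\bar x\|_v<\infty$.
- Multiplication by $\hat A^{-1}$ is stable by (R4).
- Multiplication by $\int_0^\cdot\hat X'du$ is stable, because $\hat X$ is bounded and so $\int_0^\tau|\hat X-\bar x|\,du=o_p(1)$ by bounded convergence.

Together, (7)–(9) say that $\sqrt n(\hat\beta-\beta_0,\hat\Lambda_0-\Lambda_0)=L_nW_n$ for a stable sequence $L_n$. Lemma 2(b) gives the weak convergence, and division by $\sqrt n$ gives both consistency statements. ∎

### A3 The sandwich covariance

By Lemma 2(b), the maps in (7) and (8) may be replaced by their limits. Thus $\sqrt n(\hat\beta-\beta_0)$ equals, up to $o_p(1)$, the matrix $A^{-1}$ times the last $p$ coordinates of $(W_n^V+KJ_gW_n^c)(\tau)$.

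The first summand contributes $\sqrt nP_n\eta$. For the second, note that when $Z<t$,
$$
\kappa\,G(t)/G(Z)=w(t),\qquad J_gf(t-)-J_gf(Z-)=\int\mathbb I(Z\le u<t)\,g(u)\,df(u).
$$
By Fubini's theorem, its contribution is $\int_{[0,\tau)}q\,g\,dW_n^c=\sqrt nP_n\psi$. This proves (3). ∎

### A4 Proof of Proposition 1

Condition (R2) was used only for the term $\int_0^\tau(\hat X-\bar x)\,dR_n^0$ in (8). It suffices to show that this term is still $o_p(1)$.

Let $\mu=|d\Lambda_0|+dt$. Divide $[0,\tau]$ into $r$ equal intervals, and let $X^{[r]}$ replace $X$ on each interval by its $\mu$-average. Put $D=X-X^{[r]}$. For every path, $\int|D|^2d\mu\to0$ as $r\to\infty$. This is clear for continuous paths, which are dense in $L^2(\mu)$, and it extends to all paths because averaging is a contraction.

With the weights and $R_n^0$ held fixed, the term in question is linear in $X$. For fixed $r$, the process $X^{[r]}$ satisfies (R2), so its contribution is $o_p(1)$ by Appendix A2. The contribution of $D$ is
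$$
E_{n,r}=\int_0^\tau\frac{P_n(\hat wH)}{\hat S}\,dR_n^0,\qquad H=D-\frac{P(wD)}{s}.
$$
Here $H$ is bounded uniformly in $r$, and $P(wH)=0$. Let $\delta_r(t)^2=\mathbb E\{\sum_j|H_{1j}(t)|\}^2$. The Cauchy–Schwarz inequality and dominated convergence give $\int\delta_r^2\,d\mu\to0$.

Put $\mu_i=\sum_j(dN_{ij}+d\Lambda_{X_{ij}})$. This measure has mass at most $cm_i$, and $\mathbb E\mu_i\le c\mu$ by Step 1. Also $|dR_n^0|\le n^{-1/2}\sum_i\mu_i$. By (4) and (6),
$$
|E_{n,r}|\le\xi_n\,\frac1n\sum_i\int_0^\tau\Gamma_n\,d\mu_i,\qquad \Gamma_n=\sqrt n\,|P_n(wH)|+P_n|H|,
$$
where $\xi_n=O_p(1)$ does not depend on $r$.

Condition on cluster $i$. The other clusters' sums of $wH$ are independent with mean zero, so the conditional mean of $\Gamma_n(t)$ is at most $2\delta_r(t)+cm_in^{-1/2}$. Hence
$$
\mathbb E\int_0^\tau\Gamma_n\,d\mu_i\le c\int_0^\tau\delta_r\,d\mu+c\,n^{-1/2}\,\mathbb Em_1^2 .
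$$
Let $n\to\infty$ and then $r\to\infty$, and apply Markov's inequality. ∎
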